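# Two-sided risk bounds in scenario optimization without non-degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garatti and Campi proved that the number of support constraints of a non-degenerate scenario problem bounds the risk of its solution from above and from below. Later work removed non-degeneracy from the upper bound. This paper removes it from the lower bound. We consider optimization problems, convex or not, with independent and identically distributed scenarios and a global solution selected by a fixed tie-break rule. The risk is bounded from below in terms of the number of *irreplaceable* constraints. In a non-degenerate problem these are the support constraints. They include all the active constraints whenever a random constraint is active at any given point with probability zero. For every nondecreasing lower curve, we find the exact worst-case probability of error over problems of all dimensions. Together with an upper bound of Calafiore, this gives a two-sided interval. We also show that a few additional scenarios yield a computable lower bound for every consistent decision rule, with no condition on the distribution. At high confidence, and for accuracies above the sampling error, the number of additional scenarios is optimal up to a constant factor.

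**Keywords** Scenario approach · Non-convex optimization · Degeneracy · Distribution-free bounds · Polynomial method

**Mathematics Subject Classification** 90C15 · 90C26 · 62G15

## 1 Introduction

In scenario optimization, a decision is required to comply with a sample of observed situations. We study the problem

$$
\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to:}\quad f(x,\delta_i)\le 0,\quad i=1,\dots,N,\tag{1}
$$

where the scenarios $\delta_1,\dots,\delta_N$, $N\ge1$, are drawn independently from a probability space $(\Delta,\mathcal F,\mathbb P)$. The set $\mathcal X$ and the real functions $c$ and $f$ are arbitrary, so mixed-integer and other non-convex problems are included. The solution is denoted by $x_N^*$. All events and functions that occur below are assumed to be measurable.

### 1.1 Risk and complexity

**Definition 1** (*risk*) The risk of $x\in\mathcal X$ is $V(x)=\mathbb P\{\delta: f(x,\delta)>0\}$.

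Since $\mathbb P$ is unknown, $V(x_N^*)$ has to be inferred from the data. An upper bound certifies a design. A lower bound can show that a design must be rejected, and it limits how conservative the upper bound can be.

**Definition 2** (*support constraints and upper complexity*) A constraint is of *support* if deleting it changes the solution, and $s_N^*$ is the number of support constraints. The *upper complexity* $s_N^+$ is the smallest size of a sublist of the scenarios whose solution is $x_N^*$. The problem is *non-degenerate* under $\mathbb P$ if, at every sample size, the support constraints alone give the solution with probability 1.

The following notion is the basis of this paper.

**Definition 3** (*irreplaceable constraints and lower complexity*) Fix the sample. Constraint $i$ is *irreplaceable* if, for every $j\ge0$, the following event has $\mathbb P^j$-probability zero: $j$ new constraints are all satisfied by $x_N^*$, and substituting them for constraint $i$ gives the solution $x_N^*$ again. The *lower complexity* $s_N^-$ is the number of irreplaceable constraints.

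The case $j=0$ says that an irreplaceable constraint is of support. Although $s_N^-$ depends on $\mathbb P$, we shall see that it can be bounded from below by an observable quantity.

### 1.2 Previous results and the contribution of this paper

Building on [4, 5], Garatti and Campi [9, Theorem 1] constructed two curves such that

$$
\mathbb P^N\{\underline\epsilon(s_N^*)\le V(x_N^*)\le\overline\epsilon(s_N^*)\}\ge1-\beta\tag{2}
$$

for non-degenerate convex problems. Their Theorem 2 extends (2) to non-degenerate decision rules of a general kind.

Non-degeneracy is a serious restriction. It concerns an unknown distribution at all sample sizes. In non-convex problems it fails even for smooth distributions, because several inactive constraints may each exclude the same competing local minimum. For the upper bound, the restriction was lifted in [6, 7, 10], and Calafiore [3] recently found the exact worst-case error of upper bounds based on $s_N^+$. The lower bounds in [9, 10] still require non-degeneracy, and the one in [6] requires related conditions.

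Let $U_{(1)}\le\dots\le U_{(N)}$ be the order statistics of $N$ independent uniform variables on $[0,1]$. Our main result assumes only that solutions exist and that ties are broken by a fixed rule. It states that every nondecreasing curve with $\underline\epsilon(0)=0$ satisfies

$$
\mathbb P^N\{V(x_N^*)<\underline\epsilon(s_N^-)\}\le\Pr\{U_{(k)}<\underline\epsilon(k)\text{ for some }k\}.
$$

The inequality cannot be improved. If $\mathbb P\{f(x,\delta)=0\}=0$ for each $x$, then $s_N^-$ can be replaced by the number of active constraints. The lower bound is then read directly from the solution, however degenerate the problem may be.

### 1.3 Extension to general decision problems

For consistent decision rules that need not come from optimization, we give an interval that requires no non-degeneracy and that reduces exactly to the one in [9, Theorem 2] when non-degeneracy holds.

We also give a lower bound that can be computed without knowing anything about $\mathbb P$. Draw $h$ more scenarios, append those that the decision satisfies, and count the support constraints again. If the new count is $\hat s$, then with confidence $1-\beta$ the risk exceeds

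$$
\frac{\hat s}{N+h}-\frac1h\ln\frac{h+1}{\beta}.
$$

Up to the logarithm, the margin is of order $1/h$, whereas ordinary validation gives $1/\sqrt h$. A converse shows that the additional scenarios cannot be dispensed with.

### 1.4 Structure of the paper

Section 2 discusses related work. The main result and its sharpness are presented in Sect. 3 and illustrated in Sect. 4. Section 5 treats general decision rules. Proofs are collected in Sect. 6, and Sect. 7 concludes.

## 2 Comparison with other results

The closest result is [3, Theorem 1]. It identifies the worst-case probability that the risk *exceeds* a nondecreasing function of $s_N^+$ with a crossing probability of uniform order statistics. The upper end of our interval is that theorem, and we claim no novelty for it. We include a short proof because it can be run alongside that of the lower end. A lower bound needs a different complexity: both $s_N^+$ and $s_N^*$ can equal $N$ while the risk is zero, with probability above $1/4$ (Sect. 5.2).

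For compression schemes, [6] bounds the probability of change of compression from below, assuming non-associativity and the absence of atoms. The active constraints of a non-convex problem are not in general a compression of the kind required there, since they need not reproduce the solution. The explicit margin in [6, Proposition 8] is of order $\sqrt{\ln N/N}$. The logarithm is removed from the upper bound in [3, 11], and Corollary 1 below removes it from the lower bound for problem (1). Shang and You [16] combine support constraints with validation samples to tighten upper bounds for convex problems. In Sect. 5.2 the additional scenarios serve instead to expose replaceable constraints.

Our main proof uses triangular families of polynomials, a technique in the tradition of the skew two-families theorem and weak saturation [1, 2, 8]. As in [3], we pass through a finite population. The counting argument of Sect. 6.4 is related to the sampling lemma of [12] and to the elementary proof in [15]. The example that shows sharpness is a two-sided version of the sequential construction of [15]. Convex examples for the upper side appear in [3].

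## 3 Main result and its use

**Assumption 1** (*existence and tie-break*) A total order on $\mathcal X$ is fixed in advance. For every finite list of scenarios, including the empty one, the set of global minimizers of (1) has a least element. This element is the solution.

This covers the tie-break rules of [9]. The next assumption, which is Assumption 6 of [9], is used only where it is explicitly invoked.

**Assumption 2** (*non-accumulation*) For every $x\in\mathcal X$, $\mathbb P\{\delta:f(x,\delta)=0\}=0$.

Let $a_N^*$ be the number of indices $i$ with $f(x_N^*,\delta_i)=0$.

**Proposition 1** *Under Assumption 1, $s_N^-\le s_N^*\le s_N^+$. If the problem is non-degenerate, the three numbers coincide with probability 1. If Assumption 2 holds, then $a_N^*\le s_N^-$ with probability 1, whether or not the problem is degenerate.*

*Proof* See Sect. 6.1. □

Consider any two curves with

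$$
0=\underline\epsilon(0)\le\dots\le\underline\epsilon(N)\le1,\qquad 0\le\overline\epsilon(0)\le\dots\le\overline\epsilon(N)=1,\tag{3}
$$

and define

$$
\begin{aligned}
\beta^-&=\Pr\{U_{(k)}<\underline\epsilon(k)\text{ for some }k=1,\dots,N\},\\
\beta^+&=\Pr\{U_{(k+1)}>\overline\epsilon(k)\text{ for some }k=0,\dots,N-1\}.
\end{aligned}
$$

**Theorem 1** *Under Assumption 1, for any curves (3) and any $\Delta$ and $\mathbb P$,*

$$
\mathbb P^N\{V(x_N^*)<\underline\epsilon(s_N^-)\}\le\beta^-\tag{4}
$$

*and*

$$
\mathbb P^N\{\underline\epsilon(s_N^-)\le V(x_N^*)\le\overline\epsilon(s_N^+)\}\ge1-\beta^--\beta^+.\tag{5}
$$

*If Assumption 2 also holds, both statements remain true with $a_N^*$ in place of $s_N^-$.*

*Proof* See Sect. 6.2. □

Two choices of the curves give closed forms.

**Corollary 1** *Under Assumption 1, for $k\in\{1,\dots,N\}$ and $\epsilon,\beta\in(0,1)$,*

$$
\mathbb P^N\{s_N^-\ge k,\ V(x_N^*)<\epsilon\}\le\sum_{i=k}^N\binom Ni\epsilon^i(1-\epsilon)^{N-i},\tag{6}
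$$

$$
\mathbb P^N\left\{\frac{s_N^-}N-\sqrt{\frac{\ln(2/\beta)}{2N}}\le V(x_N^*)\le\frac{s_N^+}N+\sqrt{\frac{\ln(2/\beta)}{2N}}\right\}\ge1-\beta.\tag{7}
$$

*Under Assumption 2, $s_N^-$ may be replaced by $a_N^*$.*

*Proof* For (6), let the lower curve be $0$ before $k$ and $\epsilon$ from $k$ on. Then $\beta^-=\Pr\{U_{(k)}<\epsilon\}$. For (7), take the curves $k/N\mp t$, truncated to $[0,1]$. Massart's one-sided inequality [14] bounds each of $\beta^-$ and $\beta^+$ by $e^{-2Nt^2}$ whenever this number is at most $1/2$. Choose $t$ so that it equals $\beta/2$. □

The right-hand side of (6) is the exact distribution function of the risk of a fully-supported convex problem in $k$ variables [4]. Here it bounds the lower tail for non-convex and degenerate problems as well.

### 3.1 The bounds are sharp

**Theorem 2** *Fix curves (3) and $\gamma>0$. There are a problem (1) in $\mathbb R^{2N}$, with linear cost, convex constraint sets and lexicographic tie-break, and a probability $\mathbb P$, such that Assumptions 1 and 2 hold, the problem is non-degenerate, $a_N^*=s_N^*$ with probability 1, and*

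$$
\mathbb P^N\{V(x_N^*)\notin[\underline\epsilon(s_N^*),\overline\epsilon(s_N^*)]\}\ge\beta^-+\beta^+-\beta^-\beta^+-\gamma .
$$

*There is also such a problem for which (4) is an equality.*

*Proof* See Sect. 6.3. □

It follows that degeneracy costs no confidence on the lower side. Any lower curve as in (3) that is valid at level $\beta$ for non-degenerate convex problems of all dimensions must have $\beta^-\le\beta$. By (4), it is then valid at the same level for every problem satisfying Assumption 1, once it is evaluated at $s_N^-$. This applies in particular to the lower curve of [9, Theorem 2].

For the two-sided statement we do not prove exact optimality. If $\beta=\beta^-+\beta^+$, the worst-case error lies between $\beta-\beta^2/4$ and $\beta$. We also make no claim of sharpness in a prescribed dimension below $2N$.

### 3.2 Computational aspects

The number $\beta^-$ is given by a classical recursion (see [17]). Let $g_k$ be the probability that, among $N-k$ uniform variables, the $i$th smallest is at least $\underline\epsilon(k+i)$ for every $i$. Splitting according to the last comparison that fails gives

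$$
g_N=1,\qquad g_k=1-\sum_{j=k+1}^N\binom{N-k}{j-k}\underline\epsilon(j)^{\,j-k}g_j,\qquad \beta^-=1-g_0 .
$$

The reflection $U\mapsto1-U$ gives $\beta^+$ in the same way.

Counting active constraints requires no further optimization. At the upper end, monotonicity allows $s_N^+$ to be replaced by the size of any sublist that reproduces the solution.

## 4 An example

Let $\delta=(j,p)$ be uniform on $\{1,\dots,d\}\times[-1,1]$, and consider the mixed-integer problem

$$
\min_{r\in\{-1,1\}^d,\ b\in[-1,1]^d}\ \sum_{j=1}^d b_j\qquad\text{subject to:}\quad r_{j_i}p_i-b_{j_i}\le0,\quad i=1,\dots,N.
$$

In each group $j$, the points are covered by a half-line whose orientation is a decision variable. With a lexicographic tie-break, Assumptions 1 and 2 hold.

Fix $d$ and let $N\to\infty$. With probability tending to 1, every group contains points of both signs. Then $b_j$ is the smaller of $\max p_i$ and $\max(-p_i)$ over group $j$, and exactly one constraint of the group is active.

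Call a point of group $j$ a *blocker* if $|p_i|>b_j$. Blockers are inactive, but one of them is needed to exclude the opposite orientation. A blocker is of support exactly when it is the only one in its group. It is never irreplaceable, since a new scenario is a blocker for that group with positive probability. Therefore

$$
a_N^*=s_N^-=d,\qquad s_N^+=2d .
$$

After rescaling, the points near the $2d$ endpoints converge to independent Poisson processes of unit rate. In the limit, each group has a single blocker with probability $1/2$, so the support constraints fail to reproduce the solution with probability $1-2^{-d}$. Thus (2) is not applicable.

Moreover, $NV(x_N^*)$ converges in law to a sum of $d$ independent terms, each the maximum of two independent unit exponentials. For large $d$, this sum is concentrated around $3d/2$. Theorem 1, with curves that jump at $d$ and just after $2d$, places $NV(x_N^*)$ between $d-O(\sqrt d)$ and $2d+O(\sqrt d)$ at any fixed confidence.

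The recount described in Sect. 1.3 recovers the contribution of the blockers. Suppose $h/N\to\theta$. The rescaled probability of a new blocker in a group is the second arrival time $D$ of a Poisson process of rate 2. A single blocker remains of support with probability $\mathbb Ee^{-\theta D}=4/(2+\theta)^2$. The limiting mean of $\hat s$ is therefore $d\,(1+2/(2+\theta)^2)$, which approaches $3d/2$ as $\theta\to0$.

## 5 A theory for general decision problems

We adopt the framework of [9, Sect. 5]. A rule $M$ maps each finite list of scenarios to a decision in a set $\mathcal Z$. Each $\delta$ determines a set $\mathcal Z_\delta\subseteq\mathcal Z$. We say that $z$ *accepts* $\delta$ if $z\in\mathcal Z_\delta$, and *rejects* it otherwise. A list is accepted if all its entries are. The risk is $V(z)=\mathbb P\{\delta:z\notin\mathcal Z_\delta\}$. We write $(S,T)$ for the concatenation of two lists, and $S_{-i}$ for $S$ without its $i$th entry.

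**Assumption 3** (*consistency*) $M$ is permutation invariant. For all lists $S$ and $T$, $M(S,T)=M(S)$ if and only if $M(S)$ accepts $T$.

This is Assumption 3 of [9]. The next property expresses that adding constraints cannot improve an optimum. With Assumption 3, it makes the rule ordered in the sense of [3].

**Assumption 4** (*order*) There is a partial order $\preceq$ on $\mathcal Z$ such that $M(S)\preceq M(S,T)$ for all $S$ and $T$.

Definitions 2 and 3 carry over. With $z=M(S)$, entry $i$ is of support if $M(S_{-i})\neq z$. It is irreplaceable if

$$
\mathbb P^j\{T:\ z\text{ accepts }T\text{ and }M(S_{-i},T)=z\}=0\quad\text{for all }j\ge0.\tag{8}
$$

We write $s^-(S)$, $s(S)$ and $s^+(S)$ for the lower complexity, the number of support entries and the upper complexity. For $S=(\delta_1,\dots,\delta_N)$, we keep the symbols $s_N^-,s_N^*,s_N^+$ and put $z_N^*=M(S)$.

**Theorem 3** *Under Assumptions 3 and 4, for any curves (3) and any $\mathbb P$,*

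$$
\mathbb P^N\{V(z_N^*)<\underline\epsilon(s_N^-)\}\le\beta^-,\qquad \mathbb P^N\{V(z_N^*)>\overline\epsilon(s_N^+)\}\le\beta^+ .
$$

*Proof* See Sect. 6.2. The second inequality is due to Calafiore [3]. □

*Remark 1* Assumption 4 cannot be dropped from the first inequality. (A cyclic example for the second is given in [3].) Let $\Delta$ consist of a circle of length $2t$ with Lebesgue measure, and an atom of mass $1-2t$ that every decision accepts. If some sampled point $\delta$ of the circle has no scenario in the arc $(\delta,\delta+t]$, that point is unique. The decision is then this arc, and it rejects exactly the points of the arc. Otherwise, the decision is the multiset of scenarios on the circle, and it rejects the whole circle.

This rule is consistent and non-degenerate, and

$$
\mathbb P^N\{s_N^-=1,\ V(z_N^*)=t\}=2Nt(1-t)^{N-1}.
$$

For small $t$ and $\epsilon$ slightly above $t$, this exceeds $N\epsilon$, so (6) fails with $k=1$. Hence Theorem 3 does not follow from the moment equations used in [9], which hold for all consistent non-degenerate rules.

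Without an order, the following generalization of [9, Theorem 2] is available. Choose weights $w_m\ge0$, indexed by the nonnegative integers $m\ne N$, with finitely many nonzero and with sum $\beta\in(0,1)$. For $0\le k\le k'\le N$, set

$$
\Psi_{k,k'}(v)=\sum_{m=k'}^{N-1}w_m\frac{\binom m{k'}}{\binom N{k'}}(1-v)^{m-N}+\sum_{m>N}w_m\frac{\binom mk}{\binom Nk}(1-v)^{m-N}.
$$

Negative powers of zero are $+\infty$, and $0\cdot\infty=0$. The function is convex, so $I(k,k')=\{v\in[0,1]:\Psi_{k,k'}(v)\le1\}$ is an interval. It can only grow when $k$ decreases or $k'$ increases.

**Theorem 4** *Under Assumption 3 alone, for any $\mathbb P$,*

$$
\mathbb P^N\{V(z_N^*)\in I(s_N^-,s_N^+)\}\ge1-\beta .
$$

*Proof* See Sect. 6.4. □

Take $w_m=\beta/(2N)$ for $m<N$ and $w_m=\beta/(6N)$ for $N<m\le4N$. Then $\binom Nk t^{N-k}(1-\Psi_{k,k}(1-t))$ is the polynomial of [9, Theorem 2], and $I(k,k)$ is the interval defined there. Under non-degeneracy, $s_N^-=s_N^*=s_N^+$ with probability 1 (Lemma 1), so that theorem is recovered with the same constants.

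### 5.1 Application no. 1: non-convex optimization with penalties

Let $\psi:\mathbb R\to[0,+\infty]$ vanish on $(-\infty,0]$, and consider

$$
\min_{x\in\mathcal X}\ c(x)+\sum_{i=1}^N\psi(f(x,\delta_i)).\tag{9}
$$

The choice $\psi(y)=\rho\max\{y,0\}$ gives the relaxation studied in [9, Sect. 5.2]. Other choices give a fixed charge for each violation, or the hard constraints of (1).

**Theorem 5** *Suppose that (9) satisfies Assumption 1 and has a finite optimal value for every list. Let $x_N^*$ be its solution, let $\tilde a_N$ be the number of $i$ with $f(x_N^*,\delta_i)\ge0$, and let $\widetilde V(x)=\mathbb P\{f(x,\delta)\ge0\}$. For any lower curve (3) and any $\mathbb P$,*

$$
\mathbb P^N\{\widetilde V(x_N^*)<\underline\epsilon(\tilde a_N)\}\le\beta^- .
$$

*Proof* See Sect. 6.5. □

Under Assumption 2 we have $\widetilde V=V$. The lower bound of [9, Theorem 4] therefore holds without convexity, and for every such penalty.

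### 5.2 Application no. 2: a computable lower bound for every distribution

After computing $z_N^*$, draw $h\ge1$ further independent scenarios. Append those accepted by $z_N^*$ to the sample, which leaves the decision unchanged. Let $\hat s$ be the number of support entries of the enlarged list. Only the original support entries need to be tested, and $s_N^-\le\hat s\le s_N^*$ with probability 1 (Lemma 1).

**Theorem 6** *Under Assumption 3 alone, for any $\mathbb P$ and any $\epsilon\in(0,1)$,*

$$
\mathbb P^{N+h}\left\{V(z_N^*)\le\frac{\hat s}{N+h}-\epsilon\right\}\le(h+1)(1-\epsilon)^h .
$$

*In particular, for $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$
V(z_N^*)>\frac{\hat s}{N+h}-\frac1h\ln\frac{h+1}\beta.\tag{10}
$$

*Proof* See Sect. 6.6. □

If the problem happens to be non-degenerate, then $\hat s=s_N^*$. With $h$ of order $\sqrt{N\ln(N/\beta)}$, the bound (10) is then $s_N^*/N-O(\sqrt{\ln(N/\beta)/N})$. For fixed $\beta$, a vanishing fraction of additional data thus gives the same order of uniform accuracy as the lower bound in (2), without the need to assume non-degeneracy.

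The next theorem shows that additional data are necessary.

**Theorem 7** *There are a problem (1) satisfying Assumption 1 and a probability $\mathbb P_0$, under which the problem is non-degenerate with $s_N^*=N$ and $V(x_N^*)=1$ almost surely, such that the following holds. Let $h\ge0$, let $\epsilon\in\{1/N,2/N,\dots,1\}$, and let $L$ be any function of $N+h$ scenarios with $\mathbb P_0^{N+h}\{L>1-\epsilon\}\ge1/2$. Then, for some $\mathbb P$,*

$$
\mathbb P^{N+h}\{V(x_N^*)<L\}\ge\frac{(1-\epsilon)^h}{8(N+1)} .
$$

*For $h=0$ and $\epsilon=1$, the right-hand side can be replaced by $1/8$.*

*Proof* See Sect. 6.7. □

The problem is that of finding the smallest subspace that contains given binary vectors. If these are uniform on $\mathbb F_2^N$, they are linearly independent with probability above $1/4$. In that case $s_N^*=s_N^+=N$ and the risk is zero, as announced in Sect. 2.

To compare Theorems 6 and 7, call a lower bound $L$ *valid* if it errs with probability at most $\beta$ under every $\mathbb P$. Call it *$\epsilon$-accurate* if $L>s_N^*/N-\epsilon$ with probability at least $1/2$ whenever the problem is non-degenerate. Put $\Lambda=\ln(1/\beta)$, and suppose

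$$
\beta\le(8(N+1))^{-2},\qquad 4\sqrt{\Lambda/N}\le\epsilon\le1/2,\qquad N\epsilon\in\mathbb N.
$$

For $h=\lceil3\Lambda/\epsilon\rceil$ we have $h\le\epsilon N/4$ and $\ln(h+1)\le\Lambda/2$. Hence (10) is valid and $\epsilon$-accurate for every consistent rule. Conversely, for the problem of Theorem 7, any valid and $\epsilon$-accurate bound must have $(1-\epsilon)^h\le\sqrt\beta$, and so $h\ge\Lambda/(4\epsilon)$. In this range, the worst-case number of additional scenarios is therefore $\Theta(\epsilon^{-1}\ln(1/\beta))$.

## 6 Proofs

We begin with facts about consistent rules. Theorem 1 is then obtained from the more general Theorem 3. A sublist $R$ of $S$ is said to *reconstruct* $M(S)$ if $M(R)=M(S)$.

### 6.1 Preliminary facts and proof of Proposition 1

**Lemma 1** *Let Assumption 3 hold, and write $z=M(S)$.*

*(a) If a sublist $R$ reconstructs $z$, then $z$ accepts all entries of $S$ outside $R$, every list between $R$ and $S$ reconstructs $z$, and $R$ contains every support entry of $S$.*

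*(b) Every entry of $S$ rejected by $z$ is irreplaceable.*

*(c) We have $s^-(S)\le s(S)\le s^+(S)$. For every $j$ and $\mathbb P^j$-almost every $T$ accepted by $z$, we have $s^-(S)\le s(S,T)\le s(S)$.*

*(d) If the rule is non-degenerate, then $s_N^-=s_N^*=s_N^+$ with probability 1.*

*Proof* (a) The first two claims are the two directions of Assumption 3. If entry $i$ is outside $R$, then $S_{-i}$ lies between $R$ and $S$, so entry $i$ is not of support.

(b) Suppose that $z$ accepts $T$ and $M(S_{-i},T)=z$. Since $M(S,T)=z$, part (a) shows that $z$ accepts entry $i$. For a rejected entry, the set in (8) is therefore empty.

(c) The first chain follows from (8) with $j=0$ and from (a). Now let $z$ accept $T$, so that $M(S,T)=z$. By (8), outside a null set of $T$, each irreplaceable entry of $S$ is of support in $(S,T)$. By (a), every support entry of $(S,T)$ lies in $S$. It also lies in each $S_{-i}$ that reconstructs $z$, so it is of support in $S$.

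(d) Non-degeneracy gives $s_N^+\le s_N^*$ almost surely. Fix $j$. For almost every $(S,T)\in\Delta^{N+j}$, the list $B$ of support entries of $(S,T)$ reconstructs $M(S,T)$. Take such a pair, and suppose that $z$ accepts $T$ and $M(S_{-i},T)=z$. Then $B\subseteq S$ by (a), and entry $i$ is not in $B$. Hence $B\subseteq S_{-i}\subseteq(S,T)$, and (a) gives $M(S_{-i})=z$. By Fubini's theorem and a countable union over $j$, for almost every $S$ all support entries satisfy (8). □

*Proof of Proposition 1.* Let $M$ be the solution map of (1), and let $x$ accept $\delta$ when $f(x,\delta)\le0$. Order $\mathcal X$ first by cost and then by the tie-break order. The solution is the least feasible point. Adding constraints cannot lower it, and leaves it unchanged exactly when it remains feasible. Thus Assumptions 3 and 4 hold, and the first two claims follow from Lemma 1.

Let Assumption 2 hold, and let $(S,T)$ have law $\mathbb P^{N+j}$. The point $M(S_{-i},T)$ is independent of $\delta_i$, so $f(M(S_{-i},T),\delta_i)\ne0$ almost surely. By Fubini's theorem, for almost every $S$ this holds for all $i$, all $j$ and almost every $T$. If $f(M(S),\delta_i)=0$, it follows that $M(S_{-i},T)\neq M(S)$ for almost every $T$. Hence constraint $i$ is irreplaceable. □

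### 6.2 Proof of Theorems 3 and 1

Fix a list of $n\ge N$ scenarios, indexed by $[n]=\{1,\dots,n\}$. For $A\subseteq[n]$, write $M(A)$ for the decision on the corresponding sublist. Let $\Sigma$ be the set of $N$-tuples $\sigma=(\sigma_1,\dots,\sigma_N)$ of distinct indices. We also use $\sigma$ for the set of its entries. Define

$$
z_\sigma=M(\sigma),\qquad W_\sigma=\{w\in[n]\setminus\sigma:\ z_\sigma\text{ rejects scenario }w\},\qquad F_\sigma=[n]\setminus W_\sigma .
$$

By consistency, $M(F_\sigma)=z_\sigma$.

Given sets $D_{\sigma,i}\subseteq[n]\setminus\{\sigma_i\}$, to be chosen below, form the real polynomial

$$
Q_\sigma(y_1,\dots,y_N)=\prod_{i=1}^N\ \prod_{w\in D_{\sigma,i}}(y_i-w).\tag{11}
$$

It has degree at most $n-1$ in each variable, and $Q_\sigma(\sigma)\ne0$.

**Step 1: linear independence.** Let

$$
K_\sigma=\{i\in[N]:\ M(F_\sigma\setminus\{\sigma_i\})\ne z_\sigma\},
$$

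and choose

$$
D_{\sigma,i}=\begin{cases}(W_\sigma\cup\sigma)\setminus\{\sigma_i\},& i\in K_\sigma,\\ [n]\setminus\{\sigma_i\},& i\notin K_\sigma .\end{cases}
$$

We claim that, for distinct $\sigma,\tau\in\Sigma$,

$$
Q_\sigma(\tau)\ne0\quad\Longrightarrow\quad z_\tau\prec z_\sigma .\tag{12}
$$

Suppose $Q_\sigma(\tau)\neq0$. For $i\notin K_\sigma$ we have $\tau_i=\sigma_i$. For $i\in K_\sigma$, either $\tau_i=\sigma_i$ or $\tau_i\in F_\sigma\setminus\sigma$. Pick $i$ with $\tau_i\ne\sigma_i$. Then $i\in K_\sigma$, and $\sigma_i$ occurs nowhere in $\tau$. Hence $\tau\subseteq F_\sigma\setminus\{\sigma_i\}$, and Assumption 4 gives

$$
z_\tau\preceq M(F_\sigma\setminus\{\sigma_i\})\prec M(F_\sigma)=z_\sigma .
$$

The second relation is strict because $i\in K_\sigma$. This proves (12).

Now suppose that $\sum_\sigma\lambda_\sigma Q_\sigma=0$ with some coefficient nonzero. Among the tuples with nonzero coefficient, choose $\tau$ such that $z_\tau$ is maximal. Evaluating at $\tau$ and using (12) gives $\lambda_\tau Q_\tau(\tau)=0$, a contradiction. The polynomials $Q_\sigma$ are therefore linearly independent.

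**Step 2: counting monomials.** Call $\sigma$ *low* if $|W_\sigma|<n\,\underline\epsilon(|K_\sigma|)$. For a low tuple, $k=|K_\sigma|$ is at least 1, and $Q_\sigma$ has degree $|W_\sigma|+N-1$ in each of the $k$ variables indexed by $K_\sigma$. Every monomial $y^\alpha$ of $Q_\sigma$ thus has its exponent in

$$
A_n=\{\alpha\in\{0,\dots,n-1\}^N:\ \alpha_{(k)}<n\,\underline\epsilon(k)+N\text{ for some }k\in[N]\},
$$

where $\alpha_{(k)}$ is the $k$th smallest entry of $\alpha$. By Step 1, there are at most $|A_n|$ low tuples.

A uniformly distributed exponent can be generated as $\alpha_i=\lfloor nU_i\rfloor$. Therefore

$$
\frac{|A_n|}{n^N}\le\Pr\left\{U_{(k)}<\underline\epsilon(k)+\frac{N+1}n\text{ for some }k\right\}\longrightarrow\beta^-\quad(n\to\infty),\tag{13}
$$

where the limit uses that the order statistics have no atoms.

**Step 3: passage to the limit.** Take an infinite independent sequence $\delta_1,\delta_2,\dots$ with law $\mathbb P$, and apply the above to its first $n$ terms. Let $E_n$ be the event that $\sigma=(1,\dots,N)$ is low. By exchangeability, all tuples are low with the same probability, so $\Pr(E_n)\le|A_n|/|\Sigma|$. Also, $|\Sigma|/n^N\to1$.

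Conditionally on the first $N$ scenarios, the strong law of large numbers gives $|W_\sigma|/n\to V(z_N^*)$ almost surely. Applying (8) to each of the countably many finite subsets of $\{N+1,N+2,\dots\}$ shows that, almost surely, $K_\sigma$ contains all irreplaceable entries for every $n$. Thus $\underline\epsilon(|K_\sigma|)\ge\underline\epsilon(s_N^-)$ for all $n$.

Consequently, on the event $V(z_N^*)<\underline\epsilon(s_N^-)$, almost surely $E_n$ occurs for all large $n$. Fatou's lemma and (13) give

$$
\mathbb P^N\{V(z_N^*)<\underline\epsilon(s_N^-)\}\le\liminf_n\Pr(E_n)\le\beta^- .
$$

**Step 4: the upper bound.** Let $B_\sigma\subseteq[N]$ be a smallest set of positions whose scenarios reconstruct $z_\sigma$. In (11), now choose $D_{\sigma,i}=[n]\setminus\{\sigma_i\}$ for $i\in B_\sigma$, and $D_{\sigma,i}=F_\sigma\setminus\{\sigma_i\}$ otherwise. If $\tau\ne\sigma$ and $Q_\sigma(\tau)\ne0$, then $\tau$ contains $\{\sigma_i:i\in B_\sigma\}$ and an index of $W_\sigma$. Assumptions 3 and 4 give $z_\tau\succ z_\sigma$. Linear independence follows as in Step 1, with a minimal decision in place of a maximal one.

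Call $\sigma$ *high* if $|W_\sigma|>n\,\overline\epsilon(k)$, where $k=|B_\sigma|$. This forces $k<N$. In each monomial $y^\alpha$ of $Q_\sigma$, at least $N-k$ of the numbers $\alpha_i'=n-1-\alpha_i$ are at least $|W_\sigma|$. Hence $\alpha'_{(k+1)}>n\,\overline\epsilon(k)$. Generating $\alpha_i'$ as $\lfloor nU_i\rfloor$ shows that at most $n^N\beta^+$ exponents have this property for some $k$. This bounds the number of high tuples. Exchangeability, the strong law and Fatou's lemma now give the second inequality of Theorem 3. □

*Proof of Theorem 1.* Problem (1) satisfies Assumptions 3 and 4 by Sect. 6.1. Theorem 3 gives (4), and a union bound gives (5). The last claim follows from Proposition 1 and the monotonicity of $\underline\epsilon$. □

### 6.3 Proof of Theorem 2

Let $\mathbb P$ be uniform on $\Delta=[0,1]$. Fix $\eta>0$ and put $v_k=\min\{1,\overline\epsilon(k)+\eta\}$.

**The records.** Given a list $S$, let $y_1<y_2<\cdots$ be its distinct values. Continue the sequence with the value 2 once these are exhausted, and put $y_0=0$. Let $\kappa$ be the first $k\ge0$ at which one of the following holds:

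- (A) $y_k<\underline\epsilon(k)$ or $k=N$;
- (B) $y_{k+1}>v_k$.

The *record* of $S$ is $p(S)=(y_1,\dots,y_\kappa,2,\dots,2)\in\mathbb R^N$. Its *threshold* $t(p)$ is $y_\kappa$ if (A) holds at $\kappa$, and $v_\kappa$ otherwise. The threshold depends only on the record, and $y_\kappa\le t(p)\le1$.

A record $p$ *admits* $\delta$ if $\delta>t(p)$ or $\delta$ is an entry of $p$. The record $p(S)$ admits every entry of $S$.

**The convex problem.** Put

$$
x(p)=(-p_1,p_1^2,\dots,-p_N,p_N^2).
$$

Let $\mathcal X$ be the convex hull of all the points $x(p)$, and let $\mathcal X_\delta$ be the convex hull of those for which $p$ admits $\delta$. We minimize the first coordinate over $\mathcal X\cap\bigcap_i\mathcal X_{\delta_i}$, and break ties by minimizing the other coordinates in succession.

We use the following observation. If a convex combination of points $x(p)$, with positive weights, agrees with $x(p^*)$ in its first $2l$ coordinates, then every record involved agrees with $p^*$ in its first $l$ entries. Indeed, each of these entries has the prescribed mean and zero variance. In particular, $x(p^*)\in\mathcal X_\delta$ if and only if $p^*$ admits $\delta$.

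We claim that the solution for $S$ is $x(p^*)$, where $p^*=p(S)$. This point is feasible. Let $x$ be a feasible point that agrees with it in the first $2(k-1)$ coordinates. We show that $x_{2k-1}\ge-p_k^*$.

If $k>\kappa$, this is clear because $p_k^*=2$. If $k\le\kappa$, represent $x$ by records $p$ that admit $y_k$. They all begin with $y_1,\dots,y_{k-1}$. Suppose that one of them has $p_k>y_k$, so that $y_k$ is not among its entries. If $p_k\le1$, then $t(p)\ge p_k>y_k$. If $p_k=2$, then $p$ stopped at $k-1$, where (A) fails because it fails for $p^*$. In this case $t(p)=v_{k-1}\ge y_k$. In both cases $p$ does not admit $y_k$, a contradiction. Hence $x_{2k-1}\ge-y_k=-p_k^*$.

If $x_{2k-1}=-p^*_k$, Jensen's inequality gives $x_{2k}\ge(p_k^*)^2$. Induction on $k$ proves the claim, and with it Assumption 1.

The risk of the solution is $t(p^*)$. When the scenarios are distinct, deleting a recorded one changes the record, while deleting any set of unrecorded ones does not. The problem is therefore non-degenerate, with $s_N^*=\kappa$.

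To write it in the form (1), set $f(x,\delta)=1$ for $x\notin\mathcal X_\delta$. Set $f(x,\delta)=0$ if $x=x(p)$ and $\delta$ is an entry of $p$, and $f(x,\delta)=-1$ otherwise. Then Assumption 2 holds and $a_N^*=\kappa$ almost surely.

**The probability of error.** For a sample of size $N$, the values $y_1,\dots,y_N$ are uniform order statistics. Suppose that $y_k<\underline\epsilon(k)$ for some $k\in[N]$, or that $y_{k+1}>v_k$ for some $k<N$. Then, at the stopping index, either $t(p^*)=y_\kappa<\underline\epsilon(\kappa)$ or $t(p^*)=v_\kappa=\overline\epsilon(\kappa)+\eta$. In both cases the risk is outside the interval.

As $\eta\downarrow0$, the probability of this event increases to the probability of the union of the two events that define $\beta^-$ and $\beta^+$. The first of these is decreasing in the uniform variables, and the second is increasing. By Harris's inequality [13], their intersection has probability at most $\beta^-\beta^+$. This proves the first claim. Taking $\overline\epsilon\equiv1$ in the construction gives equality in (4). □

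### 6.4 Proof of Theorem 4

For $0\le k\le N$ and $j\ge0$, let

$$
R_j(k)=\frac{\binom{N+j}k}{\binom Nk}=\prod_{i=1}^j\left(1-\frac k{N+i}\right)^{-1}.
$$

This is nondecreasing in $k$.

**Lemma 2** *Let Assumption 3 hold, and let $S$ and $T$ be independent samples of sizes $N$ and $j$. Then*

$$
\mathbb E\big[\mathbf 1\{M(S)\text{ accepts }T\}\,R_j(s(S,T))\big]\le1,
$$

*where the integrand is zero when $T$ is not accepted.*

*Proof* Put $Y=(S,T)$ and $k=s(Y)$. The indicator equals 1 exactly when the first $N$ entries reconstruct $M(Y)$, which implies $k\le N$. Since $k$ is invariant under permutations of $Y$, exchangeability allows us to replace the indicator by the fraction of sublists of size $N$ that reconstruct $M(Y)$. By Lemma 1(a), each of these contains all $k$ support entries. The fraction is thus zero if $k>N$. Otherwise it is at most

$$
\binom{N+j-k}{N-k}\Big/\binom{N+j}N=\frac1{R_j(k)} .\qquad\square
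$$

Write $V=V(z_N^*)$. Given $S$, the list $T$ is accepted with probability $(1-V)^j$. Lemmas 1(c) and 2 therefore give

$$
\mathbb E\big[R_j(s_N^-)(1-V)^j\big]\le1,\qquad j\ge0.\tag{14}
$$

Next let $m<N$ and $z_m^*=M(\delta_1,\dots,\delta_m)$. Conditioning on the first $m$ scenarios gives

$$
\mathbb E\big[\mathbf 1\{z_m^*=z_N^*\}(1-V)^{m-N}\big]=\mathbb P^m\{V(z_m^*)<1\}\le1 .
$$

By exchangeability, the indicator may be replaced by the fraction of sublists of size $m$ that reconstruct $z_N^*$. These include all sublists of size $m$ that contain a fixed reconstructing sublist of size $s_N^+$. Hence

$$
\mathbb E\left[\frac{\binom m{s_N^+}}{\binom N{s_N^+}}(1-V)^{m-N}\right]\le1,\qquad m<N.\tag{15}
$$

Multiply (14) by $w_{N+j}$ for $j\ge1$, multiply (15) by $w_m$, and add. The result is $\mathbb E\,\Psi_{s_N^-,s_N^+}(V)\le\beta$, and Markov's inequality completes the proof. □

### 6.5 Proof of Theorem 5

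We use the device of augmenting the decision, as in [9, Sects. 6.3 and 6.4]. For a list $S$, let $J_S$ be the objective in (9). Define $M(S)=(J,x,a)$, where $J$ is the optimal value, $x$ is the solution, and $a$ is the number of entries with $f(x,\delta_i)\ge0$. Let this decision accept $\delta$ when $f(x,\delta)<0$. Its risk is $\widetilde V(x)$.

Write $M(S,T)=(J',x',a')$, and note that $J_{(S,T)}\ge J_S$ pointwise. Thus $J'\ge J$. If $J'=J$, then $x'$ also minimizes $J_S$, so $x'$ does not precede $x$ in the tie-break order. If moreover $x'=x$, then $a'\ge a$. Assumption 4 therefore holds for the lexicographic order on triples.

If $T$ is accepted, then $J_{(S,T)}(x)=J$. Hence $J'=J$ and $x$ is still a minimizer, which gives $x'=x$ and $a'=a$. If $T$ is not accepted, then either $x'\ne x$ or $a'>a$. So Assumption 3 holds as well.

By Lemma 1(b), the lower complexity of this rule is at least $\tilde a_N$. The claim follows from Theorem 3. □

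### 6.6 Proof of Theorem 6

Write $V=V(z_N^*)$. Let $E_j$ be the event that exactly $j$ of the additional scenarios are accepted and $V\le\hat s/(N+h)-\epsilon$. Choose the positions of the accepted scenarios and integrate out the others. With $T$ an independent sample of size $j$ and $k=s(S,T)$, this gives

$$
\mathbb P^{N+h}(E_j)=\mathbb E\left[\binom hjV^{h-j}\,\mathbf 1\{z_N^*\text{ accepts }T\}\,\mathbf 1\Big\{V+\epsilon\le\frac k{N+h}\Big\}\right].
$$

Where both indicators equal 1, we have $1-V-\epsilon\ge0$ and

$$
\frac1{R_j(k)}\le\Big(1-\frac k{N+h}\Big)^j\le(1-V-\epsilon)^j .
$$

By the binomial theorem, it follows that

$$
\binom hjV^{h-j}\le R_j(k)\binom hjV^{h-j}(1-V-\epsilon)^j\le R_j(k)(1-\epsilon)^h .
$$

Lemma 2 now gives $\mathbb P^{N+h}(E_j)\le(1-\epsilon)^h$. Summing over $j=0,\dots,h$ proves the first claim. For (10), take $\epsilon=h^{-1}\ln((h+1)/\beta)$. If this number is at least 1, then (10) holds trivially. □

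### 6.7 Proof of Theorem 7

Let $\Delta=\mathbb F_2^{\mathbb N}$ be the vector space of binary sequences, and let $\mathcal X$ be the set of its finite-dimensional subspaces. Put $c(x)=\dim x$. Let $f(x,\delta)=-1$ if $\delta\in x$, and $f(x,\delta)=1$ otherwise. The unique solution is the span of the scenarios.

Let $\mathbb P_0$ be the law of a sequence of independent fair bits. Every $x\in\mathcal X$ is a finite set and has $\mathbb P_0$-measure zero. Under $\mathbb P_0$, the scenarios are therefore almost surely linearly independent. All of them are of support, the problem is non-degenerate, and the risk is 1.

Let $r=N\epsilon$. Draw $g=(g_1,\dots,g_r)$ from $\mathbb P_0^r$, and define $\mathbb P_g$ as follows. With probability $1-\epsilon$, a scenario is drawn from $\mathbb P_0$. With probability $\epsilon$, it is *special* and equals $\sum_l\xi_lg_l$, where $\xi$ is uniform on $\mathbb F_2^r$.

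Draw $N+h$ scenarios from $\mathbb P_g$. Let $E$ be the event that exactly $r$ of the first $N$ are special, that their coefficient vectors $\xi$ are linearly independent, and that none of the last $h$ is special. This event is independent of $g$, and

$$
\Pr(E)=\binom Nr\epsilon^r(1-\epsilon)^{N-r}\,(1-\epsilon)^h\prod_{i=1}^r(1-2^{-i})\ge\frac{(1-\epsilon)^h}{4(N+1)} .
$$

Here we used that $r$ is a mode of the binomial law with parameters $N$ and $r/N$, and that the product exceeds $1/4$. If $r=N$ and $h=0$, then $\Pr(E)\ge1/4$.

On $E$, the solution contains $g_1,\dots,g_r$, so its risk under $\mathbb P_g$ is $1-\epsilon$.

Now condition on the special positions and their coefficient vectors, within $E$, while leaving $g$ random. The special scenarios are the image of $g$ under an invertible matrix over $\mathbb F_2$, and such a matrix preserves $\mathbb P_0^r$. The $N+h$ scenarios thus have conditional law $\mathbb P_0^{N+h}$, and $L>1-\epsilon$ with conditional probability at least $1/2$.

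The average over $g$ of $\mathbb P_g^{N+h}\{V(x_N^*)<L\}$ is therefore at least $\Pr(E)/2$. Some $g$ attains at least this value. □

## 7 Conclusions

The link between risk and complexity survives degeneracy on both sides, provided that the complexity is split in two. The constraints that suffice to reproduce the solution bound the risk from above, and those that new data cannot replace bound it from below. For optimization problems with a fixed tie-break rule, the worst-case error of the lower bound is exactly a crossing probability of uniform order statistics. Under non-accumulation, the bound can be evaluated by counting active constraints. With no condition on the distribution, a lower bound is obtained by recounting the support constraints after a few more scenarios are drawn.

The interval is wide when the two complexities are far apart, and Theorem 7 shows that the original sample alone cannot always locate the risk. It remains open whether $\beta^-+\beta^+$ in (5) can be replaced, for degenerate problems, by the probability of the union of the two crossing events.
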